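\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cCf}{\cC_{\mathrm{full}}}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Safe Control Without Solver Convergence:\\ Worst-Case Margins for Strictly Feasible Primal-Dual Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters based on Control Barrier Functions (CBFs) are often run by an iterative solver that evolves together with the plant. Singular perturbation guarantees for this loop require the solver to converge exponentially to a smooth solution map. We ask whether it has to converge at all, and show that the projected primal-dual gradient flow does not have to.
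We consider control-affine plants with locally Lipschitz data, a compact safe set, and a compact convex input set, started in the tightened safe set with zero multipliers. If the filter's program is uniformly strictly feasible and the solver time constant $\epsilon$ is small, a margin proportional to $\epsilon$ ensures safety for all time. The cost may be nonconvex, the constraints degenerate, and the disturbances merely bounded and measurable.
We also determine the worst-case margin as $\epsilon\to0$. If one Lipschitz policy is strictly feasible for all disturbances, we find the exact leading constant, which does not depend on the number $N$ of constraints. Without such a policy, the worst-case margin for $N$ constraints of fixed size is of order $\epsilon\sqrt N$. Feasibility without slack can leave the loop unsafe for every $\epsilon$.
Finally, under strict feasibility and fast enough sampling, one iteration per sample is safe with a margin proportional to the sampling period, for any fixed step size and with no model of the drift.
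\end{abstract}

\section{Introduction}

A safety filter replaces a desired input with the closest one that satisfies a set of Control Barrier Function (CBF) inequalities, see~\cite{ames2017} and the survey~\cite{hsu2024}. Its guarantee assumes that an optimization problem is solved at every instant. Limited computation has therefore motivated finite-step solvers~\cite{autenrieb2026} and schemes that budget for the solution time~\cite{ogri2026}.

Another option is to apply the current iterate of a running solver. The plant and the solver then form a feedback interconnection with two timescales. Practical safety of such loops is established in~\cite{allibhoy2023} for monotone variational inequalities, and the deviation from the ideal filter is bounded in~\cite{dallanese2026} for networked systems. Exact safety is obtained by Di Gregorio, Carnevale, and Notarstefano~\cite{digregorio2026a,digregorio2026b}. They tighten the CBF inequality by a margin $\eta$ and combine the barrier with a Lyapunov function of the fast subsystem. The paper~\cite{digregorio2026a} tests this construction on a primal-dual gradient flow with Log-Sum-Exp aggregation of the constraints.

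The theorems of~\cite{digregorio2026a,digregorio2026b} cover general fast subsystems. For a solver, however, they require a continuously differentiable equilibrium that is uniformly exponentially stable. Both properties fail easily. Multipliers need not be unique when active constraints are dependent, strictly feasible quadratic programs can have non-Lipschitz solutions~\cite{mestres2025}, and with a linear cost the primal-dual flow can oscillate forever. Tracking results for time-varying programs rely similarly on regularization or on a Lipschitz primal-dual solution~\cite{bianchin2021,tang2018}.

Closest to our argument is the work of Ren et al.~\cite[Prop.~3]{ren2026}. For a dual flow embedded in an optimization dynamics, they bound the constraint violation by the time constant times the multiplier, and remove the violation by tightening. Lemma~\ref{lem:barrier} below is that inequality in our setting. Their result is local: it holds near a Karush--Kuhn--Tucker point with independent active constraints, strict complementarity, and a curvature condition, where the flow converges exponentially.

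This leaves a basic question. \emph{Does the solver have to converge for the plant to be safe, and if not, how much margin does it need?}

The main contribution of this paper is an answer for the projected primal-dual flow with time constant $\epsilon$. We treat control-affine plants with a compact safe set and a compact convex input set, started in the tightened safe set with zero multipliers. Convergence is not needed, and the margin is governed by the sense in which the program is feasible.
\begin{enumerate}
\item Suppose that each state and disturbance admits an input with a fixed positive slack. Then an explicit margin of order $\epsilon$ suffices for small $\epsilon$ (Theorem~\ref{th:pointwise}). The bound is optimal up to an absolute factor when $N\ge2$ and the residual bound is at least five times its least possible value (Theorem~\ref{th:sharp}). For constraints of fixed size it grows like $\sqrt N$. Log-Sum-Exp aggregation reduces the required clearance from the boundary to $O(\epsilon\log N)$ (Corollary~\ref{cor:lse}).
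\item Suppose that one Lipschitz policy has positive slack for all disturbances. Then there is an explicit invariant set, and the margin does not depend on $N$ (Theorem~\ref{th:policy}). Its leading constant cannot be lowered (Theorem~\ref{th:sharp}).
\item If the program is only feasible, the loop can be unsafe for every $\epsilon$ (Theorem~\ref{th:sharp}).
\end{enumerate}
The first safety guarantee extends to a sampled filter that performs one iteration per sample (Theorem~\ref{th:sampled}).

The upper bounds borrow several ideas. The energy estimate for saddle flows goes back to~\cite{arrow1958}, see also~\cite{cherukuri2016}. Bounds on dual iterates under Slater's condition appear in~\cite{nedic2009}. We read multipliers as virtual queues~\cite{neely2010}, compare with a max-weight input~\cite{tassiulas1992}, and estimate their drift over a window as in~\cite{yu2017}. Bounded queues were used to enforce hard storage limits in~\cite{urgaonkar2011}. To our knowledge, the resulting guarantees on the whole tightened safe set and the matching lower bounds are new.

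Section~\ref{sec:prelim} recalls safety filters, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:examples} gives two motivating examples. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:impl} treats aggregation and sampling. The proofs are in the Appendix.

\paragraph*{Notation}
The norm $\norm{\cdot}$ is Euclidean, $\one$ is the vector of ones, $e_i$ is the $i$-th coordinate vector, and $\col$ stacks its arguments. Vector inequalities and the positive part $[\cdot]_+$ act componentwise. For a closed convex set $\cU$, $P_\cU$ is the projection and $\cN_\cU(u):=\{\xi\mid \xi\T(v-u)\le0\ \forall v\in\cU\}$ is the normal cone at $u\in\cU$.

\section{Preliminaries on Safety Filters}\label{sec:prelim}

Consider the plant
\begin{align}\label{eq:plant}
\dot x=f(x,w)+B(x)u,
\end{align}
with state $x\in\R^n$ and input $u\in\cU\subset\R^m$. The measurable signal $w:\R_+\to\cW$ collects disturbances and commands. Given $h=\col(h_1,\dots,h_N)$, the safe set is $\cC:=\{x\mid h(x)\ge0\}$. For a gain $\gamma>0$ and a margin $\eta>0$, define the \emph{residual}
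\begin{align}\label{eq:residual}
c(x,u,w):=\nabla h(x)\T\big(f(x,w)+B(x)u\big)+\gamma h(x)-\eta\one .
\end{align}
It is affine in $u$, with coefficient matrix $A(x):=\nabla h(x)\T B(x)\in\R^{N\times m}$. The ideal filter solves
\begin{align}\label{eq:program}
\min_{u\in\cU}\ \ell(u,x,w)\qquad\text{s.t.}\qquad c(x,u,w)\ge0 .
\end{align}
We call $r:=\eta/\gamma$ the \emph{clearance}. Along any trajectory of~\eqref{eq:plant}, variation of constants gives
\begin{align}\label{eq:voc}
h(x(t))-r\one=e^{-\gamma(t-a)}\big(h(x(a))-r\one\big)+\int_a^t e^{-\gamma(t-t')}c\big(x(t'),u(t'),w(t')\big)\,dt' .
\end{align}
Hence inputs that are feasible for~\eqref{eq:program} keep the tightened set $\{h\ge r\one\}$ invariant.

\section{Safety Without Convergence: Problem Statement}\label{sec:problem}

We drive~\eqref{eq:plant} with the projected primal-dual flow of~\eqref{eq:program}, namely
\begin{subequations}\label{eq:flow}
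\begin{align}
\epsilon\dot u&\in-\nabla_u\ell(u,x,w)+A(x)\T\lambda-\cN_\cU(u),\label{eq:primal}\\
\epsilon\dot\lambda&\in-c(x,u,w)-\cN_{\R^N_+}(\lambda).\label{eq:dual}
\end{align}
\end{subequations}
The flow is fed with the true residual $c=\dot h+\gamma h-\eta\one$. Section~\ref{sec:impl} replaces this signal with samples of $h$.

\begin{assumption}\label{ass:reg}
The sets $\cC$, $\cU$, and $\cW$ are nonempty and compact, and $\cU$ is convex. The maps $f$, $B$, $\nabla h$, and $\nabla_u\ell$ are continuous, and locally Lipschitz in $(x,u)$ uniformly in $w$.\fin
\end{assumption}

The interconnection of~\eqref{eq:plant} and~\eqref{eq:flow} is a locally Lipschitz perturbation of a normal cone inclusion. It thus has a unique maximal absolutely continuous solution, which exists for all $t\ge0$ if it is bounded~\cite[Ch.~III]{brezis1973}. We fix $D,M,F>0$ and $G,L\ge0$ such that, for all $x,x'\in\cC$, $u,v\in\cU$, and $w\in\cW$,
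\begin{equation}\label{eq:constants}
\begin{gathered}
\norm{u-v}\le D,\qquad \norm{\nabla_u\ell(u,x,w)}\le G,\qquad \norm{c(x,u,w)}\le M,\\
\norm{f(x,w)+B(x)u}\le F,\qquad \norm{c(x,u,w)-c(x',u,w)}\le L\norm{x-x'}.
\end{gathered}
\end{equation}

\begin{definition}\label{def:safe}
A \emph{cold start} is an initial condition with $h(x(0))\ge r\one$, $\lambda(0)=0$, and arbitrary $u(0)\in\cU$. The loop is \emph{safe} if, for every cold start and every signal $w$, the solution exists and satisfies $x(t)\in\cC$ for all $t\ge0$.\fin
\end{definition}

Our goal is to find how large $\eta$ must be for the loop to be safe. We assume nothing about the equilibria of~\eqref{eq:flow} or their stability, and use one of two feasibility conditions instead.

\subsection{Pointwise Feasibility}

In the weaker condition, the feasible input may depend on the disturbance in any way.

\begin{assumption}\label{ass:point}
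There is a \emph{slack} $s>0$ such that, for each $(x,w)\in\cC\times\cW$, some $u\in\cU$ satisfies $c(x,u,w)\ge s\one$.\fin
\end{assumption}

This forces $M\ge s\sqrt N$. If the condition holds for $\eta=0$ with slack $2s$, it holds with slack $s$ for all $\eta\le s$. The constants in~\eqref{eq:constants} can then be chosen independently of $\eta\in(0,s]$.

\subsection{Feasibility by a Lipschitz Policy}

In the stronger condition, one state feedback works for all disturbances.

\begin{assumption}\label{ass:policy}
There are $s>0$ and an $L_\pi$-Lipschitz map $\pi:\cC\to\cU$ such that $c(x,\pi(x),w)\ge s\one$ on $\cC\times\cW$.\fin
\end{assumption}

This is the counterpart of~\cite[Assumption~3]{digregorio2026a} with margin $\eta+s$. The policy $\pi$ need not be optimal, and the solver does not use it. Under Assumption~\ref{ass:policy}, we fix $D_\pi,\Delta\ge0$ such that, on $\cC\times\cU\times\cW$,
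\begin{align}\label{eq:constants2}
\norm{u-\pi(x)}\le D_\pi,\qquad \nabla_u\ell(u,x,w)\T(\pi(x)-u)\le\Delta .
\end{align}
One can always take $\Delta=GD_\pi$. If $\ell$ is convex in $u$, any upper bound on $\ell(\pi(x),x,w)-\min_{u\in\cU}\ell(u,x,w)$ also works.

\section{Motivating Example Scenarios}\label{sec:examples}

All examples in this paper use a scalar plant between two walls:
\begin{align}\label{eq:family}
\dot x=-\gamma x+\kappa u_1+d,\qquad h_1=r+k_1x,\qquad h_2=\dots=h_N=r+k_2(\beta/\gamma-x).
\end{align}
Here $\kappa,k_1,k_2,\beta>0$, $u_1$ is the first component of $u$, and $d$ is a disturbance. The tightened set is $[0,\beta/\gamma]$, and $r$ sets the distance of the walls from it. The residuals are
\begin{align}\label{eq:family_res}
c_1=k_1(\kappa u_1+d),\qquad c_2=\dots=c_N=k_2(\beta-\kappa u_1-d).
\end{align}
They depend on neither $x$ nor $\eta$, so $L=0$. In this section, $\kappa=k_1=k_2=1$ and $\cU=[-1,1]$.

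\subsection{A Solver That Never Converges}\label{sec:ex_osc}

Take $N=2$, $d=0$, $\beta=2$, and $\ell=u$. The optimal input is $0$. From $u(0)=0$ and $\lambda(0)=0$, the solution of~\eqref{eq:flow} is
\begin{align*}
u(t)=-\sin(t/\epsilon),\qquad\lambda_1(t)=1-\cos(t/\epsilon),\qquad\lambda_2(t)=0 .
\end{align*}
However small $\epsilon$ is, the CBF inequality fails half of the time, with violations reaching one. The stability hypothesis of~\cite{digregorio2026a,digregorio2026b} does not hold. Assumption~\ref{ass:policy} holds with $\pi\equiv1$, $s=1$, and $D_\pi=\Delta=2$.

\subsection{A Program With No Feasible State Feedback}\label{sec:ex_dist}

Take $\beta=1$, $\ell=0$, and $d\in\{-1/2,3/2\}$. Feasibility requires $u\ge1/2$ for the first value of $d$ and $u\le-1/2$ for the second. Thus no state feedback is feasible for both, and no continuous input is feasible across a switch. Still, $u=1$ and $u=-1$, respectively, give $c=\one/2$. So Assumption~\ref{ass:point} holds with $s=1/2$, and we may take $D=2$, $G=0$, and $M=5\sqrt N/2$.

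\section{Safety Without Convergence: Main Results}\label{sec:main}

Our certificate is built on the composite barriers
\begin{align}\label{eq:V}
V_i(x,\lambda):=h_i(x)+\epsilon\lambda_i-r,\qquad i=1,\dots,N,
\end{align}
which make no reference to a solution of~\eqref{eq:program}. The multiplier integrates $-\dot h_i$, so $V_i$ stays nonnegative whatever the input does. Safety then follows from a bound on $\lambda$.

\begin{theorem}\label{th:pointwise}
Let Assumptions~\ref{ass:reg} and~\ref{ass:point} hold, and set
\begin{align*}
\Lambda:=\frac{4D(M+G)}{s}.
\end{align*}
If $\epsilon LFD\le sM$ and $\eta>\gamma\epsilon\Lambda$, then the loop is safe. More precisely, from every cold start, $\norm{\lambda(t)}\le\Lambda$ and $h(x(t))\ge(r-\epsilon\Lambda)\one$ for all $t\ge0$.\fin
\end{theorem}

The proof is in Appendix~\ref{app:pointwise}. A Lipschitz policy removes the dependence on $M$ and $L$, and yields an invariant set.

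\begin{theorem}\label{th:policy}
Let Assumptions~\ref{ass:reg} and~\ref{ass:policy} hold, and set
\begin{align*}
R_\epsilon:=\sqrt{D_\pi^2+\Big(\frac{\Delta+\epsilon D_\pi L_\pi F}{s}\Big)^2}.
\end{align*}
If $\eta>\gamma\epsilon R_\epsilon$, then, for every signal $w$, the set
\begin{align*}
\cCf:=\big\{(x,u,\lambda)\in\cC\times\cU\times\R^N_+\ \big|\ V_i(x,\lambda)\ge0\ \forall i,\ \ \norm{u-\pi(x)}^2+\norm{\lambda}^2\le R_\epsilon^2\big\}
\end{align*}
is forward invariant. It contains all cold starts, so the loop is safe.\fin
\end{theorem}

The proof is in Appendix~\ref{app:policy}. The next result shows how far these two theorems can be improved.

\begin{theorem}\label{th:sharp}
Fix $\gamma>0$. There are instances of~\eqref{eq:family}, all satisfying Assumption~\ref{ass:reg}, with the following properties.
\begin{enumerate}
\item[(i)] Let $D,s>0$, $G\ge0$, $N\ge2$, and $M\ge5s\sqrt N$. Some instance with a linear cost satisfies Assumption~\ref{ass:point} and~\eqref{eq:constants} with these constants, has $|c_i|\le M/\sqrt N$ for all $i$, and is unsafe for all sufficiently small $\epsilon$ and all $\eta\le\gamma\epsilon\Lambda/8000$.
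\item[(ii)] Let $D_\pi,\Delta,s>0$ and $0<R<R_0=\sqrt{D_\pi^2+\Delta^2/s^2}$. Some instance with $N=2$ and a convex cost satisfies Assumption~\ref{ass:policy} and~\eqref{eq:constants2} with these constants and a constant policy, and is unsafe for all sufficiently small $\epsilon$ and all $\eta\le\gamma\epsilon R$.
\item[(iii)] Some instance with $N=2$ and a strongly convex quadratic cost has a feasible program~\eqref{eq:program} for every $(x,w)$, and is unsafe for every $\epsilon>0$ and every $\eta\in(0,1)$.\fin
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The factor $8000$ has not been optimized.

\paragraph{The Exact Margin}
Consider the instances that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:policy} with given $D_\pi,\Delta,s>0$, and the rule $\eta=\gamma\epsilon R$. For $R>R_0$, every such instance is safe once $\epsilon$ is small. For $R<R_0$, some instance is not. The worst-case margin is therefore, to first order,
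\begin{align*}
\gamma\epsilon\sqrt{D_\pi^2+\Delta^2/s^2}.
\end{align*}
No convergence rate or condition number appears. For a convex cost with gap $\Delta$, the ratio $\Delta/s$ is the classical Slater bound on optimal multipliers. The term $D_\pi$ accounts for energy that passes from the primal to the dual variable. The oscillating solver of Section~\ref{sec:ex_osc} is safe whenever $\eta>2\sqrt2\,\gamma\epsilon$.

\paragraph{Redundant Constraints}
The loop of Section~\ref{sec:ex_dist} is safe for $\eta>40\gamma\epsilon\sqrt N$. It is also an instance constructed in the proof of Theorem~\ref{th:sharp}(i), so it is unsafe for small $\epsilon$ if $\eta\le\gamma\epsilon\sqrt N/200$. Listing the far wall many times leaves the ideal filter unchanged, yet it can drive the dynamic filter into the near wall. Brief violations of the repeated constraint produce a force that the single multiplier $\lambda_1$ must grow to overcome.

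\paragraph{Cost of the Applied Input}
For convex costs, an oscillating solver also loses little in accumulated cost. Let $\ell$ be convex in $u$, and let $v(t)\in\cU$ be absolutely continuous and feasible for~\eqref{eq:program} along the trajectory. Integrating Lemma~\ref{lem:energy} from a cold start gives
\begin{align*}
\int_0^T\big(\ell(u,x,w)-\ell(v,x,w)\big)\,dt\le\epsilon D\Big(\frac D2+\int_0^T\norm{\dot v}\,dt\Big).
\end{align*}

\section{Aggregated and Sampled Implementations}\label{sec:impl}

\subsection{Log-Sum-Exp Aggregation}

To simplify the design, the simulations in~\cite{digregorio2026a} replace the $N$ barriers with the single function
\begin{align*}
h_\rho(x):=-\frac1\rho\ln\sum_{i=1}^Ne^{-\rho h_i(x)},
\end{align*}
see also~\cite{molnar2023}. With $\rho$ of order $1/\epsilon$, this step also removes the factor $\sqrt N$. Write $\phi_i:=\nabla h_i\T(f+Bu)$. Let $K$ be a common bound, on $\cC\times\cU\times\cW$, for all $|c_i|$ and $|\phi_i|$ and for the Lipschitz constants in $x$ of all $h_i$ and $\phi_i$.

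\begin{corollary}\label{cor:lse}
Let Assumptions~\ref{ass:reg} and~\ref{ass:point} hold. Run~\eqref{eq:flow} with the single barrier $h_\rho$, where $\rho:=s/(4\epsilon KFD)$. Suppose that
\begin{align*}
2\epsilon(1+\gamma)FD\le s,\qquad 8\epsilon\gamma KFD\ln N\le s^2,\qquad \eta>8\gamma\epsilon D(2K+G)/s .
\end{align*}
If $\lambda(0)=0$ and $\min_ih_i(x(0))\ge r+4\epsilon KFD(\ln N)/s$, then $x(t)\in\cC$ for all $t\ge0$ and every signal $w$.\fin
\end{corollary}

The proof is in Appendix~\ref{app:lse}.

\subsection{One Iteration per Sample}

Let $\tau>0$ be the sampling period, and set $t_k:=k\tau$, $x_k:=x(t_k)$, and $\theta:=(1-e^{-\gamma\tau})/\gamma$. For a step size $\sigma>0$, consider
\begin{subequations}\label{eq:sampled}
\begin{align}
u_k&=P_\cU\big(u_{k-1}-\sigma(g_k-A(x_k)\T\lambda_k)\big),\\
\lambda_{k+1}&=[\lambda_k-\sigma\hat c_k]_+,\qquad \hat c_k:=\frac{h(x_{k+1})-h(x_k)}{\theta}+\gamma h(x_k)-\eta\one,
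\end{align}
\end{subequations}
with $u_k$ held on $[t_k,t_{k+1})$. The vector $g_k$ is the current cost gradient, but we only use $\norm{g_k}\le G$. The update needs neither the drift $f$ nor a measurement of the disturbance.

\begin{theorem}\label{th:sampled}
Let Assumptions~\ref{ass:reg} and~\ref{ass:point} hold, let $\sigma>0$, and set $\tau_\sigma:=\tau\big(1+D/(\sigma M)\big)$. Suppose that
\begin{align*}
2LF\tau_\sigma\le s,\qquad \eta>5\gamma\tau_\sigma M(M+G)/s .
\end{align*}
If $h(x_0)\ge r\one$, $\lambda_0=0$, and $u_{-1}\in\cU$, then~\eqref{eq:sampled} keeps $x(t)\in\cC$ for every signal $w$ and all $t\ge0$, including between samples.\fin
\end{theorem}

The proof is in Appendix~\ref{app:sampled}. The theorem puts no upper bound on $\sigma$, so it covers step sizes for which the iteration is numerically unstable. For every $\sigma\ge D/M$, we have $\tau_\sigma\le2\tau$.

\section{Conclusions}

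For control-affine plants with a compact safe set and a compact convex input set, strict feasibility can replace convergence in the safety analysis of the primal-dual flow. We found the worst-case first-order margin exactly when a Lipschitz strictly feasible policy exists. Under pointwise strict feasibility, we found it up to an absolute factor in the range of Theorem~\ref{th:sharp}(i). The aggregated and sampled results are upper bounds only, and we do not know whether the factor $\ln N$ in Corollary~\ref{cor:lse} is necessary.

\appendix

\subsection{Two Preliminary Inequalities}

\begin{lemma}\label{lem:barrier}
Along every solution of~\eqref{eq:plant} and~\eqref{eq:flow}, $\dot V_i\ge-\gamma V_i$ almost everywhere. Hence, if $V_i\ge0$ initially, then $h_i(x(t))\ge r-\epsilon\lambda_i(t)$ as long as the solution exists.\fin
\end{lemma}

\emph{Proof.} Vectors in $\cN_{\R^N_+}(\lambda)$ are nonpositive, so $\epsilon\dot\lambda_i\ge-c_i=-\dot h_i-\gamma(h_i-r)$. Therefore $\dot V_i\ge-\gamma(h_i-r)=-\gamma V_i+\gamma\epsilon\lambda_i\ge-\gamma V_i$.\hfill$\blacksquare$

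\begin{lemma}\label{lem:energy}
Let $v(t)\in\cU$ be absolutely continuous. Along every solution, almost everywhere, $\epsilon\|\dot\lambda\|\le\norm{c(x,u,w)}$ and
\begin{align}\label{eq:energy}
\frac\epsilon2\frac{d}{dt}\big(\norm{u-v}^2+\norm\lambda^2\big)\le\nabla_u\ell(u,x,w)\T(v-u)-\lambda\T c(x,v,w)+\epsilon\norm{u-v}\norm{\dot v}.
\end{align}
\end{lemma}

\emph{Proof.} We have $\epsilon\dot\lambda_i=-c_i$ where $\lambda_i>0$, and $\dot\lambda_i=0$ almost everywhere on $\{\lambda_i=0\}$. This gives the first claim and $\epsilon\lambda\T\dot\lambda=-\lambda\T c(x,u,w)$. By the definition of the normal cone, $\epsilon(u-v)\T\dot u\le(u-v)\T(-\nabla_u\ell+A\T\lambda)$. Add these two relations, use $c(x,u,w)-A(x)(u-v)=c(x,v,w)$, and bound $-(u-v)\T\dot v$ by the Cauchy--Schwarz inequality.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:pointwise}}\label{app:pointwise}

A feasible input may jump with $w$, so it cannot serve as $v$ in~\eqref{eq:energy}. The idea is to use instead, on each short window, a constant input that is feasible for one weighted sum of the constraints.

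Let $T$ be the first time at which some $h_i(x(t))$ vanishes, or the end of the maximal interval of existence if there is no such time. On $[0,T)$ we have $x\in\cC$, so the bounds~\eqref{eq:constants} apply. Set $\delta:=\epsilon D/M$. The hypothesis on $\epsilon$ reads $LF\delta\le s$. By Lemma~\ref{lem:energy},
\begin{align}\label{eq:speed}
\norm{\lambda(t)-\lambda(a)}\le M(t-a)/\epsilon\le D\qquad\text{for } 0\le a\le t\le a+\delta,\ t<T .
\end{align}

Consider a window $[a,a+\delta]\subset[0,T)$, and let $v$ maximize $\lambda(a)\T A(x(a))v$ over $\cU$. Since $A$ does not depend on $w$, the same $v$ maximizes $\lambda(a)\T c(x(a),\cdot,w)$ for every $w$. Assumption~\ref{ass:point} and $\lambda(a)\ge0$ then give
\begin{align}\label{eq:maxweight}
\lambda(a)\T c(x(a),v,w)\ge s\,\one\T\lambda(a)\ge s\norm{\lambda(a)}\qquad\text{for all }w\in\cW .
\end{align}
For $t$ in the window, it follows that
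\begin{align*}
\lambda(t)\T c(x(t),v,w(t))&\stackrel{(a)}{\ge}\lambda(a)\T c(x(t),v,w(t))-M^2(t-a)/\epsilon\\
&\stackrel{(b)}{\ge}\big(s-LF(t-a)\big)\norm{\lambda(a)}-M^2(t-a)/\epsilon,
\end{align*}
where $(a)$ uses~\eqref{eq:speed} and $\norm c\le M$, while $(b)$ uses~\eqref{eq:maxweight} and $\norm{x(t)-x(a)}\le F(t-a)$. We insert this bound into~\eqref{eq:energy}, with $\dot v=0$, and integrate over the window:
\begin{align*}
\frac\epsilon2\big(\norm{\lambda(a+\delta)}^2-\norm{\lambda(a)}^2\big)
&\le\frac{\epsilon D^2}{2}+\delta GD+\frac{M^2\delta^2}{2\epsilon}-\delta\Big(s-\frac{LF\delta}{2}\Big)\norm{\lambda(a)}\\
&\le\delta\Big(D(M+G)-\frac s2\norm{\lambda(a)}\Big).
\end{align*}
Thus, if $\norm{\lambda(a)}\ge\Lambda/2$, then $\norm{\lambda(a+\delta)}\le\norm{\lambda(a)}$. Otherwise, \eqref{eq:speed} gives $\norm{\lambda(a+\delta)}\le\Lambda/2+D$.

By induction from $\lambda(0)=0$, we have $\norm\lambda\le\Lambda/2+D$ at all multiples of $\delta$ in $[0,T)$. Using~\eqref{eq:speed} again and $M\ge s$, we get $\norm\lambda\le\Lambda/2+2D\le\Lambda$ on $[0,T)$. Lemma~\ref{lem:barrier} now yields $h_i\ge r-\epsilon\Lambda>0$ on $[0,T)$. The solution is bounded and every $h_i$ stays away from zero, so $T=\infty$.\hfill$\blacksquare$

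\subsection{Proof of Theorem~\ref{th:policy}}\label{app:policy}

On $\cCf$ we have $h_i\ge r-\epsilon R_\epsilon>0$. Start in $\cCf$, define $T$ as above, and let $E:=\norm{u-\pi(x)}^2+\norm\lambda^2$. On $[0,T)$, the signal $v(t):=\pi(x(t))$ is Lipschitz with $\norm{\dot v}\le L_\pi F$. By~\eqref{eq:energy}, \eqref{eq:constants2}, and Assumption~\ref{ass:policy},
\begin{align*}
\frac\epsilon2\dot E\le\Delta+\epsilon D_\pi L_\pi F-s\norm\lambda .
\end{align*}
If $E>R_\epsilon^2$, then $\norm\lambda^2>R_\epsilon^2-D_\pi^2$, and the right-hand side is negative. Hence $E\le R_\epsilon^2$ on $[0,T)$. By Lemma~\ref{lem:barrier}, also $V_i\ge0$. The solution therefore stays in the compact set $\cCf$, on which $h_i\ge r-\epsilon R_\epsilon>0$, and so $T=\infty$. Finally, a cold start has $V_i\ge0$ and $E\le D_\pi^2\le R_\epsilon^2$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

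We always take $x(0)=0$ and $\lambda(0)=0$, which is a cold start for~\eqref{eq:family}. A prime denotes differentiation in the stretched time $\varsigma:=t/\epsilon$. If $w$ is a given function of $\varsigma$ and $\ell$ does not depend on $x$, then~\eqref{eq:family_res} shows that the solver trajectory in stretched time is independent of $\epsilon$ and $\eta$. By~\eqref{eq:voc},
\begin{align*}
h_1(x(\epsilon S))=r+\epsilon\int_0^Se^{-\gamma\epsilon(S-\varsigma)}c_1\,d\varsigma .
\end{align*}
Therefore, the loop is unsafe for all small $\epsilon$ and all $\eta\le\gamma\epsilon R$ as soon as some solver trajectory satisfies
\begin{align}\label{eq:target}
\int_0^Sc_1\,d\varsigma<-R\qquad\text{for some finite }S .
\end{align}

\emph{Part (i).} Take $\cU=[-D/2,D/2]$, $\ell=Gu$, $d\in\{-1/2,3/2\}$, and
\begin{align*}
\kappa=2/D,\qquad\beta=1,\qquad k_1=2s,\qquad k_2=\frac{2M}{5\sqrt N}\ge2s .
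\end{align*}
Write $\nu:=\kappa u\in[-1,1]$. For either value of $d$, some $\nu$ gives $\nu+d=1/2$, and then $c\ge s\one$. Moreover, $|c_i|\le5k_2/2=M/\sqrt N$. So the instance has the required constants. Define
\begin{align*}
\omega:=\kappa k_2\sqrt{N-1},\qquad P:=16/\omega,\qquad q:=\omega/128,\qquad\Lambda_*:=\frac{q/\kappa^2+G/\kappa}{k_1},
\end{align*}
so that $Pq=1/8$. Let $d$ be $P$-periodic in $\varsigma$, equal to $-1/2$ on the first seven eighths of each period and to $3/2$ on the last eighth. Then $-\int_0^\varsigma d\ge\varsigma/4$ for all $\varsigma\ge0$.

Start from $\nu(0)=-1$. The multipliers $\lambda_2,\dots,\lambda_N$ solve the same equation, so they share a common value $\mu\ge0$. Wherever $|\nu|<1$,
\begin{align}\label{eq:nu}
\nu'=\kappa^2k_1\lambda_1-\kappa G-\kappa^2(N-1)k_2\mu .
\end{align}
Let $S$ be the first time at which $\nu=0$ or $\lambda_1=\Lambda_*$. Up to that time $\nu\le0$, so $-\int_0^\varsigma c_1\ge k_1\varsigma/4\ge0$. This nonnegative function solves the inclusion for $\lambda_1$. By uniqueness, $\lambda_1(\varsigma)=-\int_0^\varsigma c_1$, and in particular $S$ is finite.

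We claim that $\nu(S)\ne0$. Suppose otherwise. On $[0,S]$ we have $\nu'\le q$ almost everywhere, by~\eqref{eq:nu} and because $\nu'=0$ almost everywhere on $\{\nu=-1\}$. Hence $S\ge1/q=8P$, and $-1/4\le\nu\le0$ on $\cI:=[S-2P,S]$. The interval $\cI$ contains a complete phase with $d=3/2$. That phase has length $P/8$, and on it $\mu'\ge k_2(\nu+1/2)\ge k_2/4$. Thus $\int_\cI\mu\ge k_2P^2/512$. Integrating~\eqref{eq:nu} over $\cI$ gives
\begin{align*}
\nu(S)-\nu(S-2P)\le2Pq-\frac{\omega^2P^2}{512}=\frac14-\frac12<0 .
\end{align*}
This contradicts $\nu(S-2P)<0=\nu(S)$, and proves the claim. Therefore
\begin{align*}
-\int_0^Sc_1\,d\varsigma=\Lambda_*=\frac Ds\Big(\frac{M}{1280}\sqrt{\frac{N-1}{N}}+\frac G4\Big)>\frac{D(M+G)}{2000\,s}=\frac{\Lambda}{8000},
\end{align*}
which is~\eqref{eq:target} with $R=\Lambda/8000$.

\emph{Part (ii).} We first design a solver trajectory and then a convex cost that produces it. Choose $0<a<\Delta/s$ and $0<b<D_\pi$ with $a^2+b^2>R^2$. We construct a smooth path $(\mu,y)$ on an interval $[0,S]$ such that
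\begin{align}\label{eq:path}
\mu(0)=0,\qquad\mu\ge0,\qquad\mu(S)>R,\qquad|y|\le b,\qquad\mu\mu'+yy'+s\mu<\Delta .
\end{align}
In a first phase, keep $y=b$ and raise $\mu$ from $0$ to $a$ at a constant speed so small that $a(\mu'+s)<\Delta$. In a second phase, write $(\mu,y)=\varrho(\cos\varphi,\sin\varphi)$. Let $\varphi$ decrease linearly to $0$ in a time $S_1$, while $\varrho^2$ decreases at the constant rate $2sR_0$. Then $\mu\mu'+yy'+s\mu=-sR_0+s\mu\le0$. The final value of $\mu^2$ is $a^2+b^2-2sR_0S_1$, which exceeds $R^2$ for small $S_1$.

This path has one corner. Extend it slightly beyond both ends by the same formulas, and convolve it with a smooth, even, nonnegative kernel of unit mass and small width $\xi$. The path is affine near $\varsigma=0$, so it is unchanged there. It is also Lipschitz, so the new value of $\mu\mu'+yy'+s\mu$ differs from an average of its old values by $O(\xi)$. Hence~\eqref{eq:path} holds for small $\xi$.

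Now let $\cU\subset\R^2$ be the disc of radius $D_\pi$ centered at the origin. Take $N=2$, $k_1=k_2=1$, $d\equiv s$, and $\beta=2s+\kappa D_\pi$. Then $c_1=s+\kappa u_1$, and $c_2\ge s$ on $\cU$. So $\lambda_2\equiv0$, and Assumption~\ref{ass:policy} holds with $\pi\equiv0$. Define
\begin{align*}
\bar u:=\col\big(-(s+\mu')/\kappa,\ y\big),\qquad g:=\kappa\mu e_1-\bar u' .
\end{align*}
A direct computation gives
\begin{align*}
-g\T\bar u=\mu\mu'+yy'+s\mu+(s+\mu')\mu''/\kappa^2 .
\end{align*}
By~\eqref{eq:path}, we can fix $\kappa$ large and $\delta\in(0,\Delta)$ small so that $\norm{\bar u}<D_\pi$ and $-g\T\bar u\le\Delta-\delta$ on $[0,S]$.

Let $\psi(p):=p$ for $p\ge0$ and $\psi(p):=\delta(e^{p/\delta}-1)$ for $p<0$. This function is convex and increasing, has a Lipschitz derivative, and satisfies $\psi'(0)=1$ and $\psi>-\delta$. With $\cW:=[0,S]$, set
\begin{align*}
\ell(u,w):=\psi\big(g(w)\T(u-\bar u(w))\big).
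\end{align*}
By convexity, $\nabla_u\ell(u,w)\T(0-u)\le\ell(0,w)-\ell(u,w)\le(\Delta-\delta)+\delta$. So~\eqref{eq:constants2} holds.

Finally, apply the signal $w=\min\{\varsigma,S\}$. On $[0,S]$ we have $\nabla_u\ell(\bar u,w)=g$, $\bar u'=-g+\kappa\mu e_1$, and $\mu'=-(s+\kappa\bar u_1)$. Hence $(u,\lambda_1)=(\bar u,\mu)$ is the solver trajectory from $u(0)=\bar u(0)$. It satisfies $\int_0^Sc_1\,d\varsigma=-\mu(S)<-R$, which is~\eqref{eq:target}.

\emph{Part (iii).} Let $\cU$ be the unit disc, and take $N=2$, $\kappa=k_1=k_2=\beta=1$, $d\in\{-1,1\}$, and $\ell=\frac12\norm{u-e_2}^2$. The input $e_1$ is feasible for $d=-1$, and the input $0$ is feasible for $d=1$. Fix $\epsilon>0$ and $\eta\in(0,1)$.

First apply $d=-1$. Then $c_2>0$, so $\lambda_2=0$, while $\lambda_1'=1-u_1\ge0$. Suppose that $\lambda_1$ has a finite limit $\bar\lambda$, and let $\hat u:=P_\cU(\bar\lambda e_1+e_2)$. Monotonicity of the normal cone gives
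\begin{align*}
\norm{u-\hat u}'\le-\norm{u-\hat u}+|\lambda_1-\bar\lambda|,
\end{align*}
so $u\to\hat u$. But $\hat u_1=\bar\lambda/\sqrt{1+\bar\lambda^2}<1$, so $\lambda_1'$ has a positive limit, a contradiction. Thus $\lambda_1\to\infty$.

Since $r<1/\gamma$, we can fix $T$ such that
\begin{align*}
\bar x:=-re^{-\gamma T}+2(1-e^{-\gamma T})/\gamma>r+1/\gamma .
\end{align*}
Switch to $d=1$ when $\lambda_1$ reaches a level $Q>3T/\epsilon$, and reset the time origin to that instant. We may assume $x(0)\ge-r$, since otherwise safety has already failed. Now $|c_1|\le2$ and $|c_2|\le1$, so $\lambda_1-\lambda_2\ge Q-3T/\epsilon$ on $[0,T]$. By~\eqref{eq:primal},
\begin{align*}
\frac\epsilon2\frac{d}{dt}\norm{u-e_1}^2\le(u-e_1)\T(e_2-u)-(\lambda_1-\lambda_2)(1-u_1)\le4-(Q-3T/\epsilon)(1-u_1).
\end{align*}
Hence $\int_0^T(1-u_1)\,dt\le(2\epsilon+4T)/(Q-3T/\epsilon)$. The plant obeys $\dot x=-\gamma x+2-(1-u_1)$, so $x(T)\ge\bar x-\int_0^T(1-u_1)\,dt$. For large $Q$ this exceeds $r+1/\gamma$, that is, $h_2(x(T))<0$.\hfill$\blacksquare$

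\subsection{Proof of Corollary~\ref{cor:lse}}\label{app:lse}

We check the hypotheses of Theorem~\ref{th:pointwise} for the single barrier $h_\rho$. Since $\min_ih_i-(\ln N)/\rho\le h_\rho\le\min_ih_i$, the set $\{h_\rho\ge0\}$ is a compact subset of $\cC$, and $h_\rho(x(0))\ge r$. Let $p_i:=e^{-\rho(h_i-h_\rho)}$. These weights sum to one and $\nabla h_\rho=\sum_ip_i\nabla h_i$. The aggregated residual is therefore
\begin{align*}
c_\rho=\sum_ip_i\phi_i+\gamma h_\rho-\eta=\sum_ip_ic_i+\frac\gamma\rho\sum_ip_i\ln p_i .
\end{align*}
The last term lies in $[-\gamma(\ln N)/\rho,0]$, which is contained in $[-s/2,0]$ by the second condition of the corollary. Hence Assumption~\ref{ass:point} holds for $c_\rho$ with slack $s/2$. Also, $|c_\rho|\le2K$ because $s\le K$.

As a function of $h\in\R^N$, the vector $p$ has differential $dp_i=-\rho p_i(dh_i-\sum_jp_j\,dh_j)$. It is thus $2\rho$-Lipschitz from the $\infty$-norm to the $1$-norm. Likewise, $h_\rho$ is $1$-Lipschitz in the $\infty$-norm. By the first expression above, $c_\rho$ is Lipschitz in $x$ with constant $L_\rho:=2\rho K^2+(1+\gamma)K$. The choice of $\rho$ and the first condition of the corollary give $\epsilon L_\rho FD\le sK$. Together with the third condition, this allows us to apply Theorem~\ref{th:pointwise} with $(s/2,2K,L_\rho)$ in place of $(s,M,L)$.\hfill$\blacksquare$

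\subsection{Proof of Theorem~\ref{th:sampled}}\label{app:sampled}

Set $\epsilon:=\theta/\sigma$, $J:=\lceil D/(\sigma M)\rceil$, and $D_\sigma:=D+\sigma M$. Since $\theta\le\tau$, we have
\begin{align}\label{eq:sampled_const}
D\le\sigma MJ\le D_\sigma,\qquad\tau J\le\tau_\sigma,\qquad\epsilon D_\sigma\le M\tau_\sigma .
\end{align}
Suppose that there is a first time $T$ at which some $h_i(x(t))$ vanishes. All estimates below concern times up to $T$, where $x\in\cC$.

\emph{Composite barrier.} Let $W_k:=h(x_k)+\epsilon\lambda_k-r\one$. From $\epsilon\lambda_{k+1}\ge\epsilon\lambda_k-\theta\hat c_k$ and $1-\gamma\theta=e^{-\gamma\tau}$, we obtain
\begin{align*}
W_{k+1}\ge e^{-\gamma\tau}\big(h(x_k)-r\one\big)+\epsilon\lambda_k\ge e^{-\gamma\tau}W_k .
\end{align*}
Thus $W_k\ge0$. For $t\in[t_k,t_{k+1}]$, formula~\eqref{eq:voc} then yields
\begin{align}\label{eq:intersample}
h_i(x(t))\ge r-\epsilon\norm{\lambda_k}-\theta M=r-\epsilon\big(\norm{\lambda_k}+\sigma M\big).
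\end{align}

\emph{One step.} By~\eqref{eq:voc}, $\hat c_k$ is the average of $c(x(t),u_k,w(t))$ over $[t_k,t_{k+1}]$ with the probability density $e^{-\gamma(t_{k+1}-t)}/\theta$. Hence $\norm{\hat c_k}\le M$ and $\norm{\lambda_{k+1}-\lambda_k}\le\sigma M$. For $v\in\cU$, the two projections in~\eqref{eq:sampled} give
\begin{align*}
\norm{\lambda_{k+1}}^2&\le\norm{\lambda_k}^2-2\sigma\lambda_k\T\hat c_k+\sigma^2M^2,\\
\norm{u_k-v}^2&\le\norm{u_{k-1}-v}^2+2\sigma(u_k-v)\T\big(A(x_k)\T\lambda_k-g_k\big).
\end{align*}
The second line follows from the variational inequality of $P_\cU$ and $2(u_k-u_{k-1})\T(u_k-v)\ge\norm{u_k-v}^2-\norm{u_{k-1}-v}^2$. With $E_k:=\norm{u_{k-1}-v}^2+\norm{\lambda_k}^2$ and $y_k:=\hat c_k+A(x_k)(v-u_k)$, the sum of the two lines gives
\begin{align}\label{eq:step}
\frac{E_{k+1}-E_k}{2\sigma}\le GD+\frac{\sigma M^2}{2}-\lambda_k\T y_k .
\end{align}

\emph{One window.} Let $t_{j+J}\le T$, and let $v$ maximize $\lambda_j\T A(x_j)v$ over $\cU$. For $j\le k<j+J$, the vector $y_k$ is an average of
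\begin{align*}
c(x(t),u_k,w(t))-c(x_k,u_k,w(t))+c(x_k,v,w(t)).
\end{align*}
This expression differs from $c(x_j,v,w(t))$ by at most $LF\tau J\le s/2$ in norm. Arguing as in~\eqref{eq:maxweight}, we get $\lambda_j\T y_k\ge s\norm{\lambda_j}/2$. Also, $\norm{y_k}\le M+s/2\le3M/2$. Therefore
\begin{align*}
\lambda_k\T y_k\ge\frac s2\norm{\lambda_j}-\frac32\sigma M^2(k-j).
\end{align*}
Summing~\eqref{eq:step} over the window and using~\eqref{eq:sampled_const}, we find
\begin{align*}
\frac{\norm{\lambda_{j+J}}^2-\norm{\lambda_j}^2}{2\sigma J}\le\frac{D^2}{2\sigma J}+GD+\frac34\sigma M^2J-\frac s2\norm{\lambda_j}\le D_\sigma\Big(\frac54M+G\Big)-\frac s2\norm{\lambda_j}.
\end{align*}
Hence $\norm{\lambda_{j+J}}\le\norm{\lambda_j}$ whenever $\norm{\lambda_j}\ge\bar R:=D_\sigma(5M/2+2G)/s$. In every case, $\norm{\lambda_{j+J}}\le\norm{\lambda_j}+D_\sigma$.

\emph{Conclusion.} By induction, $\norm{\lambda_j}\le\bar R+D_\sigma$ for all multiples $j$ of $J$ with $t_j\le T$. Take $k$ with $t_k<T\le t_{k+1}$, and let $j$ be the largest multiple of $J$ not exceeding $k$. Since $M\ge s$,
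\begin{align*}
\norm{\lambda_k}+\sigma M\le\norm{\lambda_j}+\sigma MJ\le\bar R+2D_\sigma\le5D_\sigma(M+G)/s .
\end{align*}
By~\eqref{eq:intersample} and~\eqref{eq:sampled_const}, $h_i(x(T))\ge r-5\tau_\sigma M(M+G)/s>0$ for all $i$. This contradicts the definition of $T$. The state thus remains in the compact set $\cC$, and the solution exists for all $t\ge0$.\hfill$\blacksquare$

\end{document}
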